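# Stable Convolutional Deep Sets with One Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The representation theorem behind Convolutional Conditional Neural Processes writes a translation-equivariant map on data sets as a decoder applied to a sum of translated kernels. It needs $K+1$ channels when an input can occur $K$ times, it bounds the size of the data sets, and it guarantees only that the decoder is continuous. We show that one fixed kernel with a single channel suffices for all multiplicities and all sizes, and that Lipschitz maps then have Lipschitz decoders. On data sets with at most $M$ points per unit window of $\mathbb R^d$, the encoder is bi-Lipschitz with distortion $M^{1/2+1/d+o(1)}$. We also show that this exponent is optimal among rapidly decaying Lipschitz kernels with any fixed number of channels, even if the kernel is chosen for the given $M$.

## 1 Introduction

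Convolutional Conditional Neural Processes (ConvCNPs; Gordon et al., 2020) map a data set $Z=((x_i,y_i))_i$ to a prediction that moves with $Z$ when the inputs are translated. Their design rests on a representation theorem. Take a closed collection of data sets of bounded size, with scalar outputs, in which no input occurs more than $K$ times. Theorem 1 of Gordon et al. says that the continuous, permutation-invariant, translation-equivariant maps on this collection are those of the form
$$\Phi(Z)=\rho\Big(\sum_i\phi(y_i)\,\psi(\cdot-x_i)\Big),\qquad \phi(y)=(1,y,\dots,y^K),\tag{1}$$
with $\rho$ continuous and translation equivariant. Later versions treat other symmetry groups and retain a restriction on multiplicity (Kawano et al., 2021; Holderrieth et al., 2021).

These theorems do not say how sensitive $\rho$ has to be. If two very different data sets have almost the same encoding, then a well-behaved $\Phi$ needs a badly behaved decoder. This does happen for (1): when more than $K$ inputs approach each other, the encoding loses information about their outputs.

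This paper determines how stable such a representation can be. Our contributions are the following.

(i) We prove a representation theorem with **one channel** and one fixed kernel. It allows vector-valued outputs, arbitrary multiplicities, collections that are not closed, and data sets of every size, including infinite ones of bounded density.

(ii) We make the representation **quantitative**. An $L$-Lipschitz map on data of density at most $M$ has an equivariant decoder with Lipschitz constant $LM^{1/2+1/d+o(1)}$, defined on the whole function space.

(iii) We prove that the exponent $1/2+1/d$ is **optimal** for every fixed number of channels.

## 2 Background and Formal Problem Statement

**Notation.** Inputs lie in $\mathcal X=\mathbb R^d$ and outputs lie in a compact set $\mathcal Y\subseteq\mathbb R^q$. After rescaling, $\mathcal Y\subseteq[0,1]^q$. We write $|\cdot|$ for the maximum norm. A *window* is a set $\{(x,y):|x-t|\le1\}$ with $t\in\mathcal X$. Let $\mathcal H$ be the space of bounded, uniformly continuous functions $\mathcal X\to\mathbb R$. Both $\mathcal H$ and $C_b(\mathcal X,\mathbb R^{q'})$ carry the supremum norm.

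**Data sets.** A data set is a finite or countable multiset of points of $\mathcal X\times\mathcal Y$, so permutation invariance is built in. Its *density* is the largest number of its points in a window. Let $\mathcal D_M$ be the collection of data sets of density at most $M$, and let $\mathcal D=\bigcup_M\mathcal D_M$. Every data set with at most $M$ points belongs to $\mathcal D_M$.

**Definition 1 (Local transport distance).** For $Z,Z'\in\mathcal D$, let
$$D(Z,Z')=\sup_f\Big|\sum_{z\in Z}f(z)-\sum_{z\in Z'}f(z)\Big|,$$
where $f:\mathbb R^{d+q}\to\mathbb R$ ranges over the 1-Lipschitz functions that vanish outside some window.

For data sets of equal size with inputs in a fixed bounded region, Kantorovich–Rubinstein duality shows that $D$ is equivalent to the matching distance $\min_\pi\sum_i|z_i-z'_{\pi(i)}|$. The constants do not depend on the size. On finite data sets, a map is continuous for $D$ exactly when it is continuous for each size separately (Lemma 1). This is the notion of continuity used by Gordon et al.

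**Property 1 (Translation equivariance).** Let $T_\tau Z$ be $Z$ with $\tau$ added to every input, and let $T_\tau h=h(\cdot-\tau)$ for a function $h$ on $\mathcal X$. A map between such objects is *translation equivariant* if it commutes with every $T_\tau$.

We seek an encoder that sums one translated function per data point and distorts $D$ as little as possible.

## 3 Stable Convolutional Deep Sets

In (1), an output sets the amplitudes of a fixed bump. We allow it to set the shape of the bump as well.

**Definition 2 (Kernels and encoders).** An *$m$-channel kernel* is a Lipschitz function $\kappa:\mathcal X\times[0,1]^q\to\mathbb R^m$ such that
$$[\kappa]_A:=\operatorname*{ess\,sup}_{x,y}\,(1+|x|)^A\big(|\kappa(x,y)|+|\nabla\kappa(x,y)|\big)<\infty\qquad\text{for all }A\in\mathbb N .$$
Its *encoder* is
$$E_\kappa(Z)=\sum_{(x,y)\in Z}\kappa(\cdot-x,\,y).$$

The encoder in (1), with a Gaussian $\psi$, is an example with $m=K+1$.

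### 3.1 Representations with One Channel

**Theorem 1.** *For all $d,q\ge1$ there is a one-channel kernel whose encoder $E:\mathcal D\to\mathcal H$ has the following properties.*

*(i) For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $M\ge1$ and $Z,Z'\in\mathcal D_M$,*
$$\|E(Z)-E(Z')\|_\infty\le D(Z,Z')\le\Lambda_M\|E(Z)-E(Z')\|_\infty,\qquad\Lambda_M=C_\varepsilon M^{\frac12+\frac1d+\varepsilon}.$$

*(ii) Let $\mathcal Z'\subseteq\mathcal D$ be any nonempty translation-invariant collection. A map $\Phi:\mathcal Z'\to C_b(\mathcal X,\mathbb R^{q'})$ is continuous and translation equivariant if and only if $\Phi=\rho\circ E$ for a continuous, translation-equivariant $\rho:E(\mathcal Z')\to C_b(\mathcal X,\mathbb R^{q'})$.*

*(iii) Suppose also that $\mathcal Z'\subseteq\mathcal D_M$, and let $0<\alpha\le1$. Then $\Phi$ is $\alpha$-Hölder and translation equivariant if and only if $\Phi=\rho\circ E$ for an $\alpha$-Hölder, translation-equivariant $\rho:\mathcal H\to C_b(\mathcal X,\mathbb R^{q'})$. If $\Phi$ has Hölder constant $L$, then $\rho$ can be chosen with Hölder constant at most $L\Lambda_M^\alpha$.*

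Appendix A contains the proof. Part (ii) covers every map covered by the theorem of Gordon et al. Part (i) also controls discretization, because encodings of data in $\mathcal D_M$ are $O(M)$-Lipschitz functions. If two of them agree to within $\eta$ on a grid of spacing $s$, then $D(Z,Z')\le\Lambda_M(\eta+O(Ms))$.

We depart from the original setting in two ways. Both are forced by known obstructions.

**The form of the kernel.** Suppose that $\mathcal Y$ contains a segment and that $\kappa(x,y)=\phi(y)\psi(x)$ with $\phi:\mathcal Y\to\mathbb R^m$ continuous. Place $m+1$ outputs from the segment at one input. The encoding depends only on $\sum_i\phi(y_i)\in\mathbb R^m$, so it is not injective, by invariance of domain (cf. Wagstaff et al., 2019). Perturbing the inputs shows that there is no uniformly continuous inverse even when all inputs are distinct.

**The norm.** Gordon et al. use the norm of a reproducing kernel Hilbert space. A Lipschitz curve in a Hilbert space is differentiable almost everywhere. At a point of differentiability, the sum encodings of $\{z-sv,z+sv\}$ and $\{z,z\}$ differ by $o(s)$, whereas $D$ is of order $s$ (cf. Amir et al., 2023). Hence (i) cannot hold in a Hilbert norm. The same example shows that the kernel cannot be smooth.

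### 3.2 Optimality of the Exponent

**Theorem 2.** *Let $m\ge1$ and suppose that $\mathcal Y$ has more than $m$ points. For every $\varepsilon>0$ there are constants $A$ and $C$, depending only on $d,\mathcal Y,m,\varepsilon$, with the following property. For every $M\ge1$ and every $m$-channel kernel $\kappa$, there are data sets $Z\ne Z'$ with at most $M$ points each such that*
$$\|E_\kappa(Z)-E_\kappa(Z')\|_\infty\le C\,[\kappa]_A\,M^{-\frac12-\frac1d+\varepsilon}\,D(Z,Z').$$

Thus, whenever $\mathcal Y$ is infinite, the best exponent is $1/2+1/d$. It does not depend on the output dimension or on the number of channels. It is the same whether $M$ bounds the density or the total size. The proof also shows that the exponent in Theorem 1(iii) is optimal for Lipschitz maps (Remark 1).

## 4 Related Work and Discussion

**Equivariant neural processes.** The closest result is Theorem 1 of Gordon et al. (2020), which builds on Zaheer et al. (2017). We follow their plan of embedding the data homeomorphically and setting $\rho=\Phi\circ E^{-1}$. Their density channel survives as the lowest frequency band of our kernel. Kawano et al. (2021) and Holderrieth et al. (2021) extend the theorem to other groups, and Bruinsma (2022) presents a version for diagonal translations. Young (2026) proves injectivity of the ConvCNP encoder on data with distinct inputs. These representation and injectivity results are qualitative.

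**Stable embeddings of multisets.** Finite-dimensional sum pooling is not bi-Lipschitz (Amir et al., 2023), although embeddings based on sorting can be (Balan et al., 2022). Davidson and Dym (2025) show that sums of random ReLU features are lower Hölder with exponent $(p+1)/p$ in $L^p$ of the parameters, which points towards the supremum norm. Their features do not decay and are indexed by all directions of the data space. Ours are the translates of one decaying function along the $d$ input directions. For kernel mean embeddings, Vayer and Gribonval (2023) give obstructions for smooth kernels, and Letrouit and Mérigot (2026) give bi-Hölder bounds for energy kernels.

**Techniques.** Random convolutions are a standard way to measure sparse signals (Krahmer et al., 2014). Our treatment of random frequencies uses Maurey's empirical method, as in proofs of the restricted isometry property (Rudelson and Vershynin, 2008; Haviv and Regev, 2016). Lemma 4 is a version of the inequality of Salem and Zygmund (1954). The frequencies are separated by Matérn-type thinning, and the decoder is extended by the formula of McShane (1934). The lower bound combines a cancellation between outputs with the classical error rate of stratified sampling (Haber, 1966).

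**Limitations.** Our kernel comes from a random construction and is not claimed to be nonnegative or positive definite. We have not optimized the constants, and a factor $M^{o(1)}$ separates the two bounds. Like the original theorem, ours concerns exact representation and does not bound the size of a network approximating $\rho$.

## A Theoretical Results and Proofs

We first show that the distance between two data sets is visible at a single scale (A.1). We then build a random kernel from waves and sparse bumps (A.2). The waves detect all differences that are not extremely small relative to the density (A.3), and the bumps detect the remaining ones (A.4). We combine these facts to prove Theorem 1 in A.5, and we prove Theorem 2 in A.6.

Write $N=d+q$, $z=(x,y)$ and $\mathcal S=\mathbb R^d\times[0,1]^q$. Put $\mathrm e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $\hat\sigma(\omega)=\int\mathrm e(-\omega\cdot z)\,d\sigma(z)$. Given $Z,Z'\in\mathcal D$, let $\nu$ be the difference of their counting measures, and abbreviate $D=D(Z,Z')$. For a kernel $k$, let
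$$(k\star\nu)(t)=\int k(x-t,y)\,d\nu(x,y).$$
This equals $E_\kappa(Z)(t)-E_\kappa(Z')(t)$ for $\kappa(x,y)=k(-x,y)$.

A *dyadic* number is an integer power of two. Unless stated otherwise, the positive constants $c,C$ depend only on $d$, $q$, the fixed auxiliary functions and any subscripts. They may change from line to line.

### A.1 The Metric Space of Data Sets

**Lemma 1.** *(a) Every kernel $k$ satisfies $\|k\star\nu\|_\infty\le C[k]_{d+1}D$.*

*(b) A sequence converges in $D$ to a finite data set $Z$ if and only if its terms eventually have the size of $Z$ and, suitably ordered, converge to $Z$ point by point.*

*Proof.* (a) Extend $k$ to $\mathbb R^N$ by projecting $y$ onto $[0,1]^q$. Use a partition of unity by tent functions centred at $n\in\mathbb Z^d$. It splits $k$ into pieces supported in windows, with Lipschitz constants at most $C[k]_{d+1}(1+|n|)^{-d-1}$. Apply Definition 1 to the translate of each piece and sum.

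(b) For equal sizes, $D\le\sum_i|z_i-z_i'|$, which gives one direction. For the other, take $0<r\le1/3$ such that distinct points of $Z$ are more than $6r$ apart, and suppose that $D<r$. For $z_0\in Z$, use the test functions $\min\{r,(2r-|z-z_0|)_+\}$ and $\min\{r,(3r-|z-z_0|)_+\}$. They show that the number of points of $Z'$ within $2r$ of $z_0$ is respectively at least and at most the multiplicity of $z_0$ in $Z$. The test function $(r-|z-z'|)_+$ shows that every $z'\in Z'$ is within $r$ of $Z$. So there is a bijection that moves each point by at most $2r$. ∎

Because the masses are integers, a small distance is witnessed by a test function of small height.

**Lemma 2.** *Let $D>0$ and $\beta=\min\{1,D\}$. After translating both data sets and possibly exchanging them, there is a 1-Lipschitz $g$ that vanishes for $|x|\ge1$ and satisfies $0\le g\le\beta$ and $\int g\,d\nu\ge D/3$.*

*Proof.* Take the positive or the negative part of a nearly optimal test function. After translating and exchanging, we obtain a 1-Lipschitz $f\ge0$ that vanishes for $|x|\ge1$ and has $\int f\,d\nu\ge D/3$. Necessarily $f\le1$.

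For $s>0$, the number $n(s)=\nu\{f>s\}$ is an integer. Let $G=\{s\in(0,1]:n(s)\ge1\}$ and $g(z)=\operatorname{Leb}(G\cap(0,f(z)))$. Then $g$ is 1-Lipschitz and vanishes wherever $f$ does. Therefore
$$D\ge\int g\,d\nu=\int_Gn(s)\,ds\ge\max\Big\{\operatorname{Leb}(G),\int f\,d\nu\Big\}.$$
In particular, $g\le\operatorname{Leb}(G)\le\beta$. ∎

Fix an even, smooth $\theta_0\ge0$ supported in $(-1,1)$ with $\sum_{n\in\mathbb Z}\theta_0(\cdot-n)=1$. Put $\theta(z)=\prod_{l=1}^N\theta_0(z_l)$ and $\theta_\delta=\delta^{-N}\theta(\cdot/\delta)$. Both have integral one. Call an index $i=(a,b)\in\mathbb Z^d\times\mathbb Z^q$ *central* at scale $\delta$ if $|\delta a|\le2$. For a signed measure $\sigma$ on $\mathcal S$, define
$$V_\delta(\sigma)=\sum_{i\text{ central}}\Big|\int\theta(z/\delta-i)\,d\sigma(z)\Big|.$$

**Lemma 3.** *Let $g$ be 1-Lipschitz, vanish for $|x|\ge1$, and satisfy $|g|\le\beta$. Let $R\ge2$, $0<\delta_0\le\min\{\beta,1/2\}$ and $\delta_l=\delta_0R^{-l}$. For either choice $S_\delta=V_\delta(\sigma)$ or $S_\delta=\|\sigma*\theta_\delta\|_1$, and every $L\in\mathbb N$,*
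$$\Big|\int g\,d\sigma\Big|\le C_L\frac{R\beta}{\delta_0}\max_{0\le l\le L}\delta_lS_{\delta_l}+C_L\,\delta_L\,|\sigma|\{|x|\le2\}.$$

*Proof.* For the first choice put $Q_\delta f=\sum_if(\delta i)\theta(\cdot/\delta-i)$, and for the second put $Q_\delta f=f*\theta_\delta$. In both cases
$$\|f-Q_\delta f\|_\infty\le\delta\operatorname{Lip}f,\qquad\operatorname{Lip}Q_\delta f\le C\operatorname{Lip}f .$$
For the first choice, the second inequality uses $\sum_i\nabla\theta(\cdot-i)=0$. Moreover, $Q_\delta$ enlarges supports by at most $\delta$. If $f$ is supported in $\{|x|\le2\}$, then $|\int Q_\delta f\,d\sigma|\le\|f\|_\infty S_\delta$.

Set $g_0=g$ and $g_{l+1}=g_l-Q_{\delta_l}g_l$. All these functions are supported in $\{|x|\le2\}$, and $\|g_{l+1}\|_\infty\le C^l\delta_l=C^lR\delta_{l+1}$. Now integrate the identity $g=\sum_{l=0}^LQ_{\delta_l}g_l+g_{L+1}$. ∎

### A.2 Construction of the Kernel

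All basic random variables below are independent unless stated otherwise, and all signs are uniform on $\{\pm1\}$.

**Waves.** Fix an even Schwartz function $\psi\ge0$ on $\mathbb R^d$ that is positive on $[-1,1]^d$ and has $\hat\psi$ supported in $[-\frac18,\frac18]^d$. For example, square the inverse Fourier transform of an even, nonnegative bump with sufficiently small support.

Let $\pi_j=c\,2^{-\sqrt j}$ for $j\ge1$, normalized to sum to one. For every $n\in\mathbb Z^d$ with $|n|\ge2$, draw:

- a fair coin and a sign $\gamma_n$;
- a level $j_n$ with law $(\pi_j)$;
- given $j_n$, a frequency $\omega_n=(\xi_n,\eta_n)$ uniform on $(n+[-\frac12,\frac12)^d)\times[-2^{j_n},2^{j_n}]^q$.

Call distinct $n,n'$ *neighbours* if $|n-n'|\le1$ or $|n+n'|\le1$. Let $\mathcal N_j$ consist of those $n$ with $j_n=j$ and $|n|\le2^j$ whose coin shows heads while the coins of all their neighbours show tails. Then
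$$\Gamma=\{0\}\cup\{\pm\xi_n:n\in\textstyle\bigcup_j\mathcal N_j\}$$
is 1-separated. Define
$$W=\psi(x)+\sum_{j\ge1}W_j,\qquad W_j=w_j\sum_{n\in\mathcal N_j}\gamma_n\psi(x)\cos(2\pi\omega_n\cdot z),\qquad w_j=\frac{2^{-j}}{j^2\sqrt{\pi_j2^{jd}}}.$$

**Bumps.** Let $J$ be a large constant. For $j\ge J$ and $\delta=2^{-j}$, the *cells of level $j$* are the indices $i=(a,b)\in\mathbb Z^d\times\mathbb Z^q$ with $|\delta a|\le3$ and $|\delta b|\le2$. The *cube* of the cell $i$ is $\delta(i+[-1,1]^N)$. Cells of one level with the same $b$ form a *row*.

Each cell of level $j$ receives its own sign $\gamma_i$ and a Bernoulli variable $\zeta_i$ with mean $p_j=1/(j\log^2j)$. We suppress the level in this notation. A cell is *marked* if $\zeta_i=1$. It is *free* if its cube meets no cube of a marked cell of a lower level. Define
$$B=\sum_{j\ge J}B_j,\qquad B_j=\delta\sum_{i\text{ free, of level }j}\zeta_i\gamma_i\,\theta(z/\delta-i).$$
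The $B_j$ have disjoint supports and uniformly bounded gradients. Hence $B$ is Lipschitz, and it is supported in $\{|x|\le4\}$.

Let $\mathcal G_j$ be the event that every row of every level below $j$ has at most twice its expected number of marked cells. Let $\mathcal G=\bigcap_j\mathcal G_j$. By Chernoff's bound,
$$\mathbb P(\mathcal G^c)\le\sum_{l\ge J}C2^{lq}\exp(-cp_l2^{ld}).$$
Only $5^q$ rows of a level $l<j$ can meet a given row of level $j$. Each cell in them meets at most $C2^{(j-l)d}$ cells of the given row. So on $\mathcal G_j$, that row has at most $C2^{jd}\sum_{l\ge J}p_l$ cells that are not free. Since $\sum p_l<\infty$, we can fix $J$ such that $\mathbb P(\mathcal G)\ge1/2$ and
$$\text{on }\mathcal G_j,\text{ each row of level }j\text{ has at most }2^{jd}/4\text{ cells that are not free.}\tag{2}$$

**Sharing one channel.** We remove from the bumps the frequencies occupied by the waves. Fix an even, smooth $\chi$ that equals one on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. Let $P$ act in the variable $x$ as the Fourier multiplier $\sum_{\xi\in\Gamma}\chi(\cdot-\xi)$. It preserves real functions because $\Gamma=-\Gamma$. Our kernel $k$ and its approximations $k_j$ are
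$$k=W+B-\sum_{l\ge J}PB_l,\qquad k_j=W+B-\sum_{J\le l<j}PB_l .$$

The next two lemmas show that these series converge.

**Lemma 4.** *Let $j\ge1$ and $\delta=2^{-j}$. Suppose that finitely many smooth functions $G_i$ satisfy*
$$\Big(\sum_i|\partial^\alpha G_i(z)|^2\Big)^{1/2}\le\Theta\,\delta^{1-|\alpha|}(1+|x|)^{-A-d-1}$$
*on $\mathcal S$, for all derivatives of order $|\alpha|\le2$. Then $\mathbb E\,[\sum_i\gamma_iG_i]_A\le C_A\Theta\sqrt j$ for independent signs $\gamma_i$.*

*Proof.* Let $F$ be $\sum_i\gamma_iG_i$ or one of its first derivatives, and let $p=j+N$. Tile $\mathcal S$ by cubes $Q$ of side $\delta$. Morrey's inequality with exponent $N+1$, followed by Hölder's inequality, gives
$$\sup_Q|F|^p\le C^p\delta^{-N}\int_Q\big(|F|^p+\delta^p|\nabla F|^p\big).$$
By Khintchine's inequality, the integrand has expectation at most $(C\Theta\sqrt p)^p(1+|x|)^{-(A+d+1)p}$. Multiply by the weight $(1+|x|)^{Ap}$ and sum over $Q$ to get
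$$\mathbb E\sup_{\mathcal S}\,(1+|x|)^{Ap}|F|^p\le\delta^{-N}(C_A\Theta\sqrt p)^p.$$
Take $p$-th roots and use $\delta^{-N/p}\le2^N$. ∎

**Lemma 5.** *Almost surely, for every $A$,*
$$[k]_A<\infty\qquad\text{and}\qquad\sup_j2^{\sqrt j/5}[k-k_j]_A<\infty.$$

*Proof.* We apply Lemma 4 conditionally on everything but the signs. For $W_j$ we may take $\Theta=C_Aw_j2^j|\mathcal N_j|^{1/2}$. Since $\mathbb E|\mathcal N_j|\le C\pi_j2^{jd}$, we obtain $\mathbb E\,[W_j]_A\le C_Aj^{-3/2}$, which is summable.

For $PB_j$, let $\delta=2^{-j}$ and
$$\tau_j=\delta^d\sum_{\xi\in\Gamma}(1+\delta|\xi|)^{-d-1}.$$
A derivative of order $|\alpha|\le2$ of the term indexed by $(a,b)$ has the form $\delta^{1-|\alpha|}F(x-\delta a)\vartheta'(y/\delta-b)$. Here $F=P[\vartheta(\cdot/\delta)]$, and $\vartheta,\vartheta'$ come from a fixed finite family of smooth, compactly supported functions. For each $y$, only boundedly many $b$ contribute.

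Apply Sobolev's inequality on the cubes of side $\delta$ centred at the points $x-\delta a$. For every $A'\in\mathbb N$, this gives
$$(1+|x|)^{2A'}\sum_{|\delta a|\le3}|F(x-\delta a)|^2\le C_{A'}\delta^{-d}\sum_{|\alpha'|\le d}\big\|(1+|\cdot|)^{A'}\delta^{|\alpha'|}\partial^{\alpha'}F\big\|_2^2\le C_{A'}\tau_j .$$
The last step is Plancherel's theorem. Indeed, the Fourier transform of $\delta^{|\alpha'|}\partial^{\alpha'}F$ is supported within $1/2$ of $\Gamma$, and its derivatives up to order $A'$ are at most $C_{A'}\delta^d(1+\delta|\xi|)^{-d-1}$. So Lemma 4 applies with $\Theta=C_A\sqrt{\tau_j}$.

The origin and the indices $|n|\le2^{j/2}$ contribute at most $C2^{-jd/2}$ to $\tau_j$. Any other $n$ contributes only if $j_n>j/2$, which has probability at most $C2^{-\sqrt j/2}$. Hence $\mathbb E\tau_j\le C2^{-\sqrt j/2}$ and
$$\mathbb E\,[PB_j]_A\le C_A\sqrt j\,2^{-\sqrt j/4}.$$
Thus $\sum_j2^{\sqrt j/5}[PB_j]_A$ has finite expectation. Both claims follow. ∎

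The information carried by the waves can be read off from the single channel.

**Lemma 6.** *Almost surely, for all $Z,Z'\in\mathcal D$,*
$$\Big|\int\psi\,d\nu\Big|^2+\sum_j\sum_{n\in\mathcal N_j}w_j^2\,\big|\widehat{\psi\nu}(\omega_n)\big|^2\le C\|k\star\nu\|_\infty^2 .$$

*Proof.* Fix a Schwartz function $u$ such that $\hat u=1$ on $[-\frac18,\frac18]^d$ and $\hat u$ is supported in $[-\frac14,\frac14]^d$. For $\xi\in\Gamma$, convolve $k(\cdot,y)$ with $u(t)\mathrm e(-\xi\cdot t)$. This may be done term by term, since the series converge uniformly.

Only frequencies within $1/4$ of $-\xi$ survive, so every $B_j-PB_j$ is annihilated. Since $\Gamma$ is 1-separated, the result is $\psi(x)$ if $\xi=0$. It is $\frac12w_j\gamma_n\psi(x)\mathrm e(-\omega_n\cdot z)$ if $\xi=\xi_n$ with $n\in\mathcal N_j$. Integrating against $\nu$ and writing $h=k\star\nu$, we find
$$\widehat{hu}(0)=\int\psi\,d\nu,\qquad\widehat{hu}(\xi_n)=\tfrac12w_j\gamma_n\widehat{\psi\nu}(\omega_n).$$
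Sobolev's inequality on the unit cubes centred at the points of $\Gamma$, followed by Plancherel's theorem, gives
$$\sum_{\xi\in\Gamma}|\widehat{hu}(\xi)|^2\le C\|(1+|\cdot|)^dhu\|_2^2\le C\|h\|_\infty^2 .\qquad∎$$

### A.3 Detection by Waves

Let $\Omega_j$ be the union of the sets $(n+[-\frac12,\frac12)^d)\times[-2^j,2^j]^q$ over $2\le|n|\le2^j$. Let $\mathfrak m_j$ be Lebesgue measure on $\Omega_j$ divided by $2^{(j+1)q}$. Its total mass is at most $3^d2^{jd}$.

**Lemma 7.** *Almost surely, the following holds for all large $j$. Let $f$ be a real function supported in $[-2^j,2^j]^N$ with $\|f\|_1=1$, and let $\lambda\le1$ be dyadic. If $\lambda^2\mathfrak m_j\{|\hat f|\ge\lambda\}\ge2^{2\sqrt j}$, then*
$$\#\{n\in\mathcal N_j:|\hat f(\omega_n)|\ge\lambda/2\}\ge c\,\pi_j\,\mathfrak m_j\{|\hat f|\ge\lambda\}.$$

*Proof.* First fix a measurable set $U\subseteq\Omega_j$. The neighbour graph has bounded degree, so the probabilities of the events $\{n\in\mathcal N_j,\ \omega_n\in U\}$ sum to at least $c\pi_j\mathfrak m_j(U)$. Colour the graph with boundedly many colours so that vertices of equal colour have disjoint closed neighbourhoods. Within each colour these events are independent. Chernoff's bound for the colour with the largest sum gives
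$$\mathbb P\big(\#\{n\in\mathcal N_j:\omega_n\in U\}<c\pi_j\mathfrak m_j(U)\big)\le\exp(-c\pi_j\mathfrak m_j(U)).\tag{3}$$

Next we reduce to finitely many sets $U$. The hypothesis implies $\lambda\ge2^{-jd}$. Draw $r=\lceil Cj/\lambda^2\rceil$ points $z_l$ independently from the density $|f|$, and put
$$F(\omega)=\frac1r\sum_{l=1}^r\operatorname{sign}f(z_l)\,\mathrm e(-\omega\cdot z_l).$$
Its mean is $\hat f(\omega)$. The set $\Omega_j$ has a $2^{-(d+2)j}$-net with $2^{O(j)}$ points. If the constant in $r$ is large enough, Hoeffding's inequality shows that some draw has $|F-\hat f|\le\lambda/8$ on this net.

Both functions are $C2^j$-Lipschitz, so passing from the net to $\Omega_j$ costs at most $C2^{-j}\lambda$. Rounding the $z_l$ to $2^{-(d+2)j}\mathbb Z^N$ costs the same. Thus, for large $j$, we have $|F-\hat f|\le\lambda/4$ on $\Omega_j$ for some $F$ in a deterministic family. The family depends only on $j$ and $\lambda$, and it has at most $\exp(Cj^2/\lambda^2)$ members.

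The set $U=\{\omega\in\Omega_j:|F(\omega)|\ge3\lambda/4\}$ contains $\Omega_j\cap\{|\hat f|\ge\lambda\}$, and $|\hat f|\ge\lambda/2$ on $U$. It therefore suffices to exclude the event in (3) for all sets $U$ of this form with $\mathfrak m_j(U)\ge2^{2\sqrt j}/\lambda^2$. The total probability of these events is at most
$$\sum_{\lambda\le1\text{ dyadic}}\exp\big((Cj^2-c2^{\sqrt j})/\lambda^2\big).$$
This is summable over large $j$, so the Borel–Cantelli lemma finishes the proof. ∎

### A.4 Detection by Bumps

Few cells of a high level are marked. This is compensated by the large number of translations, which lets us use rare events.

**Lemma 8.** *Let $j$ be large, $n\ge2$ and $v\in\mathbb R^n$. Let $X=\sum_i\zeta_i\gamma_iv_i$, with independent signs $\gamma_i$ and Bernoulli variables $\zeta_i$ of mean $p_j$. Then*
$$\mathbb P\Big(X\ge\frac{c\|v\|_1}{\sqrt n\log^2n}\Big)\ge2^{-j/4}.$$

*Proof.* Write $p=p_j$ and $r=\lfloor j/(4\log_2(16/p))\rfloor$, so that $(p/16)^r\ge2^{-j/4}$. If $n\le r$, then $X=\|v\|_1$ with probability at least $(p/2)^r$.

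If $n>r$, split the coordinates into $r$ blocks of size at most $2n/r$. For a block with coefficient vector $v'$, the partial sum $X'$ satisfies $\mathbb EX'^2=p\|v'\|_2^2$ and $\mathbb EX'^4\le3p\|v'\|_2^4$. By the Paley–Zygmund inequality and symmetry, $X'\ge\frac12\sqrt p\|v'\|_2$ with probability at least $3p/32$.

With probability at least $2^{-j/4}$ this happens in every block. The Cauchy–Schwarz inequality then gives $X\ge\frac12\sqrt{pr/(2n)}\,\|v\|_1$. Finally, $pr\ge c/\log^3j$, and $\log j\le2\log n$ because $n>r\ge\sqrt j$. ∎

**Lemma 9.** *Almost surely on $\mathcal G$, the following holds for all large $j$, with $\delta=2^{-j}$. Let $\sigma$ be a sum of at most $\delta^{-1/8}$ signed unit masses at points of $\mathcal S\cap\delta^2\mathbb Z^N$ with $|x|\le1/\delta$. Let $n\ge2$ bound the number of central $i$ for which $v_i=\int\theta(z/\delta-i)\,d\sigma$ is nonzero. Then*
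$$\max_{|t|\le1}|(k_j\star\sigma)(t)|\ge\frac{c\,\delta V_\delta(\sigma)}{\sqrt n\log^2n}.\tag{4}$$

*Proof.* Fix $\sigma$ and the least admissible $n$. Condition on all basic variables except the marks and signs of the cells of level $j$, and suppose that $\mathcal G_j$ holds. This fixes $W$, all $B_l$ and $PB_l$ with $l<j$, and the set of free cells of level $j$.

*Good translations.* For $s\in\{0,\dots,2^j-1\}^d$, write $i-s$ for $i-(s,0)$. If $i$ is central and $v_i\ne0$, then $i-s$ is a cell of level $j$. Let $I_s$ be the set of such $i$ for which $i-s$ is free. Call $s$ *good* if $\sum_{i\in I_s}|v_i|\ge V_\delta(\sigma)/2$. By (2), each such $i$ is missing from $I_s$ for at most a quarter of all $s$. By Markov's inequality, at least half of all $s$ are good.

*One translation.* For a good $s$, write
$$(k_j\star\sigma)(\delta s)=\delta X_s+Y_s,\qquad X_s=\sum_{i\in I_s}\zeta_{i-s}\gamma_{i-s}v_i.$$
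The remainder $Y_s$ does not involve the signs that occur in $X_s$, because higher levels depend on level $j$ only through its marks. Reversing these signs negates $X_s$, preserves $Y_s$ and preserves the distribution. Also $\max_\pm|Y_s\pm\delta X_s|\ge\delta|X_s|$. By Lemma 8, the point $t=\delta s$ therefore achieves the bound (4) with probability at least $\delta^{1/4}/2$.

*Independent translations.* Under our conditioning, $k_j(z)$ depends only on the variables of cells $i$ with $|i-z/\delta|\le2$. This is clear for $B_j$. For $l>j$, a cube of level $l$ that contains $z$ lies within $\delta$ of $z$, so it can meet only the level-$j$ cubes of such cells.

Let $I$ be the set of $i\in\mathbb Z^N$ within distance $2$ of $z/\delta$ for some atom $z$ of $\sigma$. Then $|I|\le5^N\delta^{-1/8}$, and $(k_j\star\sigma)(\delta s)$ depends only on variables indexed by $I-s$. Each set $I-s$ meets at most $|I|^2$ sets of this form. Greedy selection gives at least $c\delta^{-d+1/4}\ge c\delta^{-3/4}$ good translations for which these sets are disjoint.

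Hence (4) fails with conditional probability at most $\exp(-c\delta^{-1/2})$. There are at most $\exp(Cj\delta^{-1/8})$ choices of $\sigma$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

### A.5 Proof of Theorem 1

Since $\mathbb P(\mathcal G)\ge1/2$, we can fix an outcome for which Lemmas 5, 6, 7 and 9 all hold. Set $\kappa(x,y)=c\,k(-x,y)$ and $E=E_\kappa$. By rapid decay and bounded density, each $E(Z)$ is bounded and Lipschitz, so it lies in $\mathcal H$. By Lemma 1(a), we can choose $c$ so that the left inequality in (i) holds.

**Proof of stability.** Fix $0<\varepsilon\le1/2$. Constants may now depend on $\varepsilon$ and on the fixed outcome, but not on $M$, $Z$ or $Z'$. The collections $\mathcal D_M$ increase with $M$, so we may assume that $M$ is large.

Let $Z\ne Z'$ belong to $\mathcal D_M$, and take $g$ and $\beta$ from Lemma 2. Let $R\in[M^\varepsilon,2M^\varepsilon)$ be dyadic, and put
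$$L=\lceil2/\varepsilon\rceil,\qquad M'=MR^{N+d}.$$
Let $\delta_0$ be the largest dyadic number not exceeding $\min\{\beta,M'^{-1/d}\}$.

Consider a measure $\sigma$ with $|\sigma|\{|x|\le2\}\le CM$ against which some function as in Lemma 3 has integral at least $cD$. Since $\delta_L\le D/M^2$, the last term in Lemma 3 is at most $CD/M$. Hence, for either choice of $S_\delta$, there is a dyadic $\delta\in[\delta_0R^{-L},\delta_0]$ with
$$\delta S_\delta\ge c\,\frac{\delta_0}{\beta}\,\frac DR,\qquad\text{and in particular}\qquad S_\delta\ge\frac cR.\tag{5}$$

*Case 1: $D>2^{-100(\log_2M)^2}$.* Let $\sigma$ be the restriction of $\psi\nu$ to $\{|x|\le R\}$. It has at most $CMR^d$ atoms and total variation at most $CM$. Using the test function $cg/\psi$, extended by zero, we obtain (5) with
$$f=\sigma*\theta_\delta,\qquad S=S_\delta=\|f\|_1.$$
Define $j$ by $2^j=R/\delta$. Then $c\log M\le j\le C\log^2M$, and $f$ is supported in $[-2^j,2^j]^N$.

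The support of $f$ has measure at most $CMR^d\delta^N$. By the Cauchy–Schwarz inequality,
$$\|\hat f\|_2^2=\|f\|_2^2\ge\frac{cS^2}{MR^d\delta^N}=\frac{cS^22^{jN}}{M'}.$$
Since $\hat\theta$ decays rapidly, the frequencies $|\omega|>2^j$ contribute at most $C_AM^2\delta^{-N}R^{-A}$ to $\|\hat f\|_2^2$. Because $S\ge c/R$, this is at most half of the lower bound when $A$ is large in terms of $\varepsilon$.

Put $H=2^{jd}/M'$. We have $2^{jd}\ge RM'$ and $M'\le R^C$, so $H\ge2^{cj}$. Since $|\hat f|\le S$, omitting the frequencies with $|\xi|\le3/2$ leaves
$$\int|\hat f/S|^2\,d\mathfrak m_j\ge cH-3^d\ge c'H.$$
For a small constant $c_1$, the points with $|\hat f/S|<c_1M'^{-1/2}$ contribute at most $c'H/2$. The remaining values lie in $O(j)$ dyadic ranges. So some dyadic $\lambda\in[cM'^{-1/2},1]$ satisfies
$$\lambda^2\,\mathfrak m_j\{|\hat f|\ge\lambda S\}\ge cH/j\ge2^{2\sqrt j}.$$

Apply Lemma 7 to $f/S$. We have $|\hat\sigma|\ge|\hat f|$, because $|\hat\theta|\le1$. We also have $|\widehat{\psi\nu}-\hat\sigma|\le C_AMR^{-A}\le\lambda S/4$ for large $A$. Thus every frequency supplied by Lemma 7 satisfies $|\widehat{\psi\nu}(\omega_n)|\ge\lambda S/4$. Lemma 6 now gives
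$$\|k\star\nu\|_\infty^2\ge\frac{c\,w_j^2\pi_jS^2H}{j}=\frac{c\,(\delta S)^2}{j^5R^2M'}.$$
By (5) and $\delta_0/\beta\ge M'^{-1/d}/2$, we conclude that
$$\|k\star\nu\|_\infty\ge\frac{cD}{R^2\,M'^{\,1/2+1/d}\,\log^5M}.\tag{6}$$

*Case 2: $D\le2^{-100(\log_2M)^2}$.* Now $\beta=D$ and $\delta_0\ge D/2$. Applying (5) to $\nu$ gives a scale $\delta=2^{-j}\le D$ with $\delta V_\delta(\nu)\ge cD/R$. Note that $M\le2^{\sqrt j/10}$.

Discard the points of $Z$ and $Z'$ with $|x|>\delta^{-1/(16d)}$, and round the others to $\mathcal S\cap\delta^2\mathbb Z^N$. The resulting difference $\sigma$ consists of at most $CM\delta^{-1/16}\le\delta^{-1/8}$ signed unit masses. So Lemma 9 applies to $\sigma$ with $n\le CM$.

Rounding moves each point by at most $\delta^2$, and the discarded points do not affect $V_\delta$. By Lemma 5, $\sup_j[k_j]_A<\infty$ for every $A$. Taking $A$ large, we obtain
$$|V_\delta(\sigma)-V_\delta(\nu)|\le C\delta^{1/2},\qquad\max_{|t|\le1}|(k_j\star(\nu-\sigma))(t)|\le C\delta^{3/2}.$$
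Lemmas 1(a) and 5 also give $\|(k-k_j)\star\nu\|_\infty\le C2^{-\sqrt j/5}D\le CD/M^2$. Altogether, for large $M$,
$$\|k\star\nu\|_\infty\ge\frac{cD}{R\sqrt M\log^2M}-CD^{3/2}-\frac{CD}{M^2}\ge\frac{c'D}{R\sqrt M\log^2M}.\tag{7}$$

Both (6) and (7) are at least $cDM^{-1/2-1/d-C_0\varepsilon}$, where $C_0$ depends only on $d$ and $q$. Since $\varepsilon$ was arbitrary, (i) follows. ∎

**Proof of sufficiency in (ii) and (iii).** The encoder is translation equivariant and 1-Lipschitz. Hence $\rho\circ E$ inherits equivariance, continuity and Hölder bounds from $\rho$. ∎

**Proof of necessity in (ii).** By (i), $E$ is injective on $\mathcal D$. Apply Lemma 6 to the translates of $Z$, with $Z'=\emptyset$. Since $\psi$ is nonnegative and bounded below on $[-1,1]^d$, the density of $Z$ is at most $C\|E(Z)\|_\infty$.

So if $E(Z_n)\to E(Z)$, then all these data sets lie in one $\mathcal D_M$, and (i) gives $Z_n\to Z$. Thus $E^{-1}$ is continuous on $E(\mathcal D)$. It is equivariant because $E$ is. Take $\rho=\Phi\circ E^{-1}$. ∎

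**Proof of necessity in (iii).** We treat each coordinate of $\Phi$ separately. Let $L$ now denote the Hölder constant of $\Phi$, put $L'=L\Lambda_M^\alpha$, and define
$$\rho(h)(t)=\inf_{Z\in\mathcal Z'}\big\{\Phi(Z)(t)+L'\|h-E(Z)\|_\infty^\alpha\big\}.$$
By (i) and the subadditivity of $s\mapsto s^\alpha$, every $Z\in\mathcal Z'$ satisfies
$$|\rho(h)(t)-\Phi(Z)(t)|\le L'\|h-E(Z)\|_\infty^\alpha .$$
Hence $\rho(h)$ is bounded and $\rho\circ E=\Phi$. Subadditivity also gives $\|\rho(h)-\rho(h')\|_\infty\le L'\|h-h'\|_\infty^\alpha$. Replacing $Z$ by $T_\tau Z$ in the infimum shows that $\rho$ is equivariant. Finally, $\rho(h)$ is continuous, because
$$\|T_\tau\rho(h)-\rho(h)\|_\infty\le L'\|T_\tau h-h\|_\infty^\alpha\to0\qquad\text{as }\tau\to0.\qquad∎$$

### A.6 Proof of Theorem 2

We construct two continuous distributions of data that the kernel barely distinguishes, and then sample from them. Constants may depend on $d,\mathcal Y,m,\varepsilon$, but not on $\kappa$ or $M$.

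We may assume that $\varepsilon\le1/2$. By Lemma 1(a), we may also assume that $M$ is large. Put
$$n=\Big\lfloor\Big(\frac M{m+1}\Big)^{1/d}\Big\rfloor,\qquad R=n^\varepsilon,\qquad\tau=(n/R)^d,\qquad r=\Big\lceil\frac{d+1}\varepsilon\Big\rceil,\qquad A=r+d+1 .$$
The claim is trivial for $\kappa=0$, so normalize $[\kappa]_A=1$. Fix distinct $y_0,\dots,y_m\in\mathcal Y$, and let $g_l=\kappa(\cdot,y_l)$.

**Cancellation.** For a smooth, compactly supported $h$, Taylor's theorem gives, uniformly in $t$,
$$\big(g_l*h(\cdot/R)\big)(t)=\big(P_l(\partial)h\big)(t/R)+O(R^{-r}\|h\|_{C^r}),$$
where
$$P_l(X)=\sum_{|\alpha|<r}\frac{(-X/R)^\alpha}{\alpha!}\int x^\alpha g_l(x)\,dx .$$
The $m+1$ polynomial vectors $P_l$ have $m$ entries each, so they are linearly dependent over the field of rational functions. Cramer's rule, applied to a maximal nonzero minor, gives real polynomials $Q_l$ of degree at most $mr$, not all zero, with $\sum_lQ_lP_l=0$. If all $P_l$ vanish, take $Q_l=1$.

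Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ and put $h_l=Q_l(\partial)\partial_1\varphi$. These functions have integral zero. They do not all vanish, since $\hat\varphi$ is nonzero on an open set. Scale them by a common factor so that $\max_l\|h_l\|_\infty=1/2$. They lie in a finite-dimensional space that does not depend on $\kappa$ or $M$, so $\|h_l\|_{C^r}\le C$. Therefore
$$\Big\|\tau\sum_lg_l*h_l(\cdot/R)\Big\|_\infty\le C\tau R^{-r}\le C/n.\tag{8}$$

**Sampling.** On $[0,R]^d$, consider the measures $\mu_l=\tau(1+h_l(x/R))\,dx$ and $\mu_l'=\tau\,dx$ for $l=0,\dots,m$. Each has mass $n^d$ and density between $\tau/2$ and $3\tau/2$. For each measure, cut the cube into $n$ slabs of equal mass along the first coordinate. Cut each slab likewise along the second coordinate, and so on. This produces $n^d$ boxes of mass one, with sides at most $3R/n$.

Draw one input independently from each box, according to the measure on that box, and give it the output $y_l$. The points drawn from the $\mu_l$ form $Z$, and those drawn from the $\mu'_l$ form $Z'$. Both have $(m+1)n^d\le M$ points.

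Let $F=E_\kappa(Z)-E_\kappa(Z')$. By (8), $|\mathbb EF(t)|\le C/n$. Each coordinate of $F(t)$ is a sum of $O(n^d)$ independent terms, each confined to an interval of length $CR/n$. Take an $n^{-d-1}$-net of $\{|t|\le2n^{d+1}\}$ with polynomially many points. By Hoeffding's inequality, some draw satisfies $|F|\le CRn^{d/2-1}\sqrt{\log n}$ on this net. The function $F$ is $Cn^d$-Lipschitz, and $|F(t)|\le C/n$ for $|t|>2n^{d+1}$. Hence
$$\|F\|_\infty\le CRn^{d/2-1}\sqrt{\log n}.\tag{9}$$

**Separation.** Choose $l$ and $x_0$ with $|h_l(x_0/R)|=1/2$. Let $s_0\le1$ be the least distance between two of $y_0,\dots,y_m$, and use the test function $f(z)=(s_0-|z-(x_0,y_l)|)_+$. Only $O(\tau)$ boxes meet $\{|x-x_0|\le1\}$, and $f(\cdot,y_l)$ varies by at most $3R/n$ on each. So, for every draw,
$$\int f\,d\nu=\tau\int f(x,y_l)\,h_l(x/R)\,dx+O(\tau R/n).$$
The function $h_l(\cdot/R)$ has gradient $O(1/R)$. For large $M$ it follows that $D\ge|\int f\,d\nu|\ge c\tau$. Together with (9), this gives
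$$\|F\|_\infty\le CR^{d+1}n^{-d/2-1}\sqrt{\log n}\;D\le CM^{-\frac12-\frac1d+3\varepsilon}D.$$
Replacing $\varepsilon$ by $\varepsilon/3$ proves the theorem. ∎

**Remark 1.** Consider the smoothed local counts
$$\Phi_*(Z)(t)=\Big(\sum_{z\in Z}\big(s_0-|z-(t,y_l)|\big)_+\Big)_{l=0}^m.$$
This map is translation equivariant, is 1-Lipschitz for $D$, and depends on neither $\kappa$ nor $M$. The last step of the proof shows that $\|\Phi_*(Z)-\Phi_*(Z')\|_\infty\ge c\tau$. So, for large $M$, every decoder with $\Phi_*=\rho\circ E_\kappa$ on data sets of at most $M$ points has Lipschitz constant at least $cM^{1/2+1/d-\varepsilon}/[\kappa]_A$.
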